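# Gradient Methods with Sparsified Iterates: Optimal Rates for Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with compressed iterates converges to a neighbourhood of the solution of relative size $O(\kappa\omega)$, where $\kappa$ is the condition number and $\omega$ is the compression variance. We determine how far any method can shrink this neighbourhood when the objective is a regularized linear model and the compressor is random sparsification. For every $\omega>0$ and large $N$, the minimax error after $N$ gradient evaluations is $\Theta(\kappa\omega/\log N)$. The compression bias can therefore be removed, but only at an exponential cost. For logistic regression with bounded features we obtain polynomial rates and rule out linear convergence. With $\bar\kappa$ the per-sample condition number, the optimal rate is $N^{-\Theta(1/(\omega\sqrt{\bar\kappa}))}$ when $\bar\kappa^{-1/2}\le\omega\le1$.

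## 1 Introduction

In federated learning, a server sends its model to the devices that hold the data and collects their gradients. If the model is compressed on the way, the gradients are evaluated at the wrong point. Khaled and Richtárik [1] isolated this effect in *gradient descent with compressed iterates* (GDCI),

$$x_{t+1}=\mathcal C(x_t)-\gamma\nabla f(\mathcal C(x_t)),$$

where $\mathcal C$ is unbiased and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$. For smooth and strongly convex $f$ and $\omega\le1/(73\kappa)$, they proved linear convergence to within squared distance $O(\kappa\omega)\|x_*\|^2$ of the minimizer $x_*$. They tested the method on logistic regression with random sparsification.

**What is known about the neighbourhood.** Chraibi et al. [2] relaxed the condition to $\omega<1/(2\kappa)$. They also obtained exact convergence by compressing differences from a stored reference vector; see also [3]. This requires the receiver to keep a full-precision state. Demidovich et al. [4] minimize $\mathbb Ef(\mathcal C(x))$ instead of $f$, and their bound on the resulting error again corresponds to a neighbourhood of size $\kappa\omega\|x_*\|^2$. Dorfman et al. [5] give an example on which gradient descent with compressed weights misses the solution. All of these results concern particular methods.

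**Removing the bias.** The obstacle, already noted in [1], is that $\nabla f(\mathcal C(x))$ is a biased estimate of $\nabla f(x)$. For least squares there is no bias. We ask whether the bias can be undone for other linear models, by any method that evaluates $f$ only at sparsified points. Waiting until no coordinate is dropped works, but takes time exponential in the dimension. We give dimension-free methods that converge to $x_*$, together with matching lower bounds. To our knowledge, neither was known.

**Related techniques.** Adding noise and extrapolating back to zero noise is the idea of SIMEX [6]. Genans and Scornet [7] use it to reduce the bias of SGD with missing data; see [8] for another approach to logistic regression with missing covariates. In those works the learner sees masked data, whereas here it sees only values and gradients of $f$.

Complex-analytic inversion of erasures comes from population recovery [9, 10], and logarithmic rates are classical in Gaussian deconvolution [11]. Our upper bound also uses linear fractional branching processes [12] and the Jackson kernel [13]. Our main lower bound adapts Špalek's dual polynomial for OR [14]. The logistic lower bound uses the standard fact that even and odd sign vectors have the same proper marginals.

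## 2 Assumptions and Contributions

We consider regularized linear models with arbitrary smooth convex losses.

**Assumption 1.** The objective is $f(x)=F(x)+\frac\mu2\|x\|^2$ on $\mathbb R^d$, where $\mu>0$,

$$F(x)=\frac1n\sum_{i=1}^n\ell_i(\langle a_i,x\rangle),\qquad \frac1n\sum_{i=1}^na_ia_i^\top\preceq(L-\mu)I,$$

and each $\ell_i$ is convex with a $1$-Lipschitz derivative. We put $\kappa=L/\mu$ and assume $\kappa\ge2$.

Such an $f$ is $L$-smooth and $\mu$-strongly convex. The compressor is the one from the experiments of [1].

**Assumption 2.** Let $\omega>0$, $p=1/(1+\omega)$ and $q=1-p$. Then $\mathcal C(y)_j=b_jy_j/p$, where the *mask* $b$ has independent Bernoulli$(p)$ entries and is drawn afresh at each call.

A *method* knows $d,\mu,L,\omega$. In one *query* it submits any $y\in\mathbb R^d$ and observes the mask, $f(\mathcal C(y))$ and $\nabla f(\mathcal C(y))$. After at most $N$ queries it returns a point $\hat x$. It may be adaptive and randomized, and its memory and computation are unlimited. This covers GDCI with any stepsizes, momentum, averaging or server-side error feedback. Sending independently sparsified copies to several devices counts as one query per copy.

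Let $\mathcal E_N(\kappa,\omega)$ be the infimum over methods of the worst-case value of $\mathbb E\|\hat x-x_*\|^2/\|x_*\|^2$. The worst case is over all $d$, $n$ and $f$ satisfying Assumption 1 with $x_*\ne0$. The letters $c,C$ denote positive universal constants.

Our first result limits every method.

**Theorem 1.** Let Assumption 2 hold, and let $\kappa\ge2$ and $N\ge1$. There are two functions satisfying Assumption 1 such that every method with $N$ queries has, on at least one of them,

$$\mathbb E\|\hat x-x_*\|^2\ \ge\ 10^{-5}\min\Big\{1,\frac{\kappa\omega}{\log(2N)}\Big\}\|x_*\|^2 .$$

Our second result shows that the logarithm can be gained, with no restriction on $\omega$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1]$. There is a stochastic gradient method that achieves $\mathbb E\|\hat x-x_*\|^2\le\varepsilon\|x_*\|^2$ with $N$ queries, where

$$\log N\le C\Big(\frac{\kappa\omega}{\varepsilon}+(1+\omega)\log\frac{(1+\omega)\kappa}{\varepsilon}\Big).$$

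The supplementary material contains all proofs. Together, the two theorems give the minimax rate.

**Corollary 1.** If $\log N\ge C(1+\omega)\log\frac{(1+\omega)^2}{\omega}$, then, with universal constants,

$$\mathcal E_N(\kappa,\omega)=\Theta\Big(\min\Big\{1,\frac{\kappa\omega}{\log N}\Big\}\Big).$$

For $\omega\le1$ the hypothesis only asks that $N$ exceed a polynomial in $1/\omega$.

Thus both parts of the guarantee in [1] can be improved on linear models, but only by a logarithm. The neighbourhood shrinks by a factor $\log N$. With $\mathrm{poly}(\kappa)$ queries, the largest variance that permits a small constant relative error is of order $(\log\kappa)/\kappa$. Theorem 1 also applies to the larger class of all smooth and strongly convex functions.

The method behind Theorem 2 has two ingredients. First, it multiplies the coordinates of the iterate by noise from a critical branching process. Sparsification then looks like extinction, and extrapolating the process back to time zero leaves Gaussian noise. Second, it combines several Gaussian noise levels with signed weights, so that each inner product $\langle a_i,x\rangle$ is perturbed by a much narrower nonnegative density.

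The scope of these results is limited in three ways. The upper bound uses the linear-model structure, and its constants are not intended for practice. The hard instances have a very large number of samples $n$, and we do not determine the rate when $n$ is bounded. Finally, intermittent compression and devices with stored reference vectors fall outside the model, since they can evaluate gradients at unsparsified points.

## 3 Logistic Regression

We now turn to the test problem of [1]. After absorbing the labels and rescaling $x$, it reads

$$f(x)=\frac1n\sum_{i=1}^n\ell(\langle a_i,x\rangle)+\frac\mu2\|x\|^2,\qquad \ell(u)=\log(1+e^{-2u}),\qquad\|a_i\|\le1. \tag{1}$$

Let $\bar\kappa=1/\mu\ge1$. In the usual normalization, this is the largest squared feature norm divided by $4\mu$. Assumption 1 holds with $\kappa=1+\bar\kappa$. Write $\mathcal E^{\rm lr}_N(\bar\kappa,\omega)$ for the minimax relative error over all problems (1).

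**Theorem 3.** For all $\bar\kappa\ge1$, $\omega>0$ and $N\ge1$,

$$c\,\bar\kappa^{-3}\,(4N)^{-\frac{52}{\sqrt{\bar\kappa}\,\log(1+\omega)}}\ \le\ \mathcal E^{\rm lr}_N(\bar\kappa,\omega)\ \le\ 2(1+\omega)\bar\kappa\;N^{-\frac{c}{1+\omega\sqrt{\bar\kappa}}}.$$

Logistic regression can therefore be solved at a polynomial, dimension-free rate for every compression level. No dimension-free linear rate exists for any $\omega>0$. The two exponents agree up to a constant factor when $\bar\kappa^{-1/2}\le\omega\le1$; we leave the remaining ranges open. A query bound $(\bar\kappa/\varepsilon)^{O(1)}$ is possible exactly when $\omega=O(\bar\kappa^{-1/2})$.

The bound on the feature norms is needed. The hard instances in Theorem 3 satisfy Assumption 1 with $\kappa=3$. Taking $\bar\kappa=\log^2(4N)$ shows that, for fixed $\omega$, a bound on $\kappa$ alone permits no rate faster than $(\log N)^{-6}$, even for the logistic loss.

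## References

[1] A. Khaled and P. Richtárik. Gradient descent with compressed iterates. arXiv:1909.04716, 2019.

[2] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim and M. Takáč. Distributed fixed point methods with compressed iterates. arXiv:1912.09925, 2019.

[3] E. Shulgin and P. Richtárik. Shifted compression framework: generalizations and improvements. UAI, 2022.

[4] Y. Demidovich, G. Malinovsky, E. Shulgin and P. Richtárik. MAST: model-agnostic sparsified training. ICLR, 2025.

[5] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak and K. Y. Levy. DoCoFL: downlink compression for cross-device federated learning. arXiv:2302.00543, 2023.

[6] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA 89, 1994.

[7] F. Genans and E. Scornet. Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641, 2026.

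[8] J. Ray Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

[9] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[10] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

[11] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. JASA 83, 1988.

[12] K. B. Athreya and P. E. Ney. *Branching Processes.* Springer, 1972.

[13] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[14] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[15] I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products.* Academic Press.

---

# Supplementary Material

## 4 Basic Inequalities

We write $\circ$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. Under Assumption 1, for all reals $e_i$ and all $x$,

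$$\Big\|\frac1n\sum_ie_ia_i\Big\|^2\le\frac Ln\sum_ie_i^2,\qquad\frac1n\sum_i\|a_i\circ x\|^2\le L\|x\|^2. \tag{2}$$

The first bound is Cauchy–Schwarz. The second uses the diagonal of $\frac1n\sum_ia_ia_i^\top$.

Put $\Delta(x)=\|x-x_*\|+\|x_*\|$. Since $\nabla F(x_*)=-\mu x_*$,

$$\|x\|\le\Delta(x),\qquad\|\nabla F(x)\|\le L\Delta(x). \tag{3}$$

Let $\delta=\ell_i'(u+e)-\ell_i'(u_*)$. As $\ell_i'$ is nondecreasing and $1$-Lipschitz, $\delta\,(u+e-u_*)\ge\delta^2$. Hence

$$\big(\ell_i'(u+e)-\ell_i'(u_*)\big)(u-u_*)\ge\delta^2-\delta e\ge-e^2/4. \tag{4}$$

Weighted sums fit Assumption 1. Suppose $F(x)=\sum_{i=1}^n\phi_i(\langle v_i,x\rangle)$, where $\phi_i$ is convex, $\phi_i'$ is $\gamma_i$-Lipschitz with $\gamma_i>0$, and

$$\sum_i\gamma_iv_iv_i^\top\preceq(L-\mu)I. \tag{5}$$

Then we may take $a_i=\sqrt{n\gamma_i}\,v_i$ and $\ell_i(u)=n\phi_i(u/\sqrt{n\gamma_i})$.

For the logistic loss, $\ell(u)=\log2+\log\cosh u-u$. We use the following formula [15, 3.981.1] and its integral:

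$$\tanh u=\int_0^\infty\frac{\sin\theta u}{\sinh(\pi\theta/2)}\,d\theta,\qquad\log\cosh u=\int_0^\infty\frac{1-\cos\theta u}{\theta\sinh(\pi\theta/2)}\,d\theta. \tag{6}$$

## 5 Seven Lemmas

The first two lemmas serve the lower bounds. We say that a mask *hides* a function $h$ if $h$ and $\nabla h$ vanish at every vector supported on the mask.

**Lemma 1.** Let $f_\pm$ have minimizers $x_\pm$ with $\|x_+-x_-\|\ge2\tau$. Suppose a random mask hides $f_+-f_-$ with probability at least $1-1/(2N)$. Then every method with $N$ queries has $\mathbb E\|\hat x-x_*\|^2\ge\tau^2/2$ on one of the two functions.

*Proof.* Run the method on both functions with the same masks and the same internal randomness. With probability at least $1/2$, all $N$ masks hide $f_+-f_-$. On this event the two runs coincide, by induction over the queries. Their common output satisfies $\|\hat x-x_+\|^2+\|\hat x-x_-\|^2\ge2\tau^2$. The two expected errors therefore sum to at least $\tau^2$. ∎

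The next lemma builds an average of cosines that equals one at $\mathbf 1$ but is often hidden. Špalek [14] uses the squares and the point $2$ as nodes. We add the point $3$, which makes the signs follow parity and keeps the mean bounded.

**Lemma 2.** For every $\omega>0$ there are an integer $D$ and a symmetric random vector $v\in\{-1,0,1\}^D$ with $\mathbb Evv^\top\preceq(16/D)I$ such that

$$h_0(z)=\mathbb E\cos\big(\pi\langle v,z-\mathbf 1\rangle\big)$$

is hidden with probability at least $1-e^{-\omega/8}$.

*Proof.* If $\omega<15$, take $D=1$, with $\mathbb P(v=0)=1/2$ and $\mathbb P(v=1)=\mathbb P(v=-1)=1/4$. Then $h_0(z)=(1-\cos\pi z)/2$ is hidden whenever the coordinate is dropped. Moreover $p\le e^{-\omega/8}$, because $\log(1+\omega)\ge\omega/8$ on $[0,15]$ by concavity.

If $\omega\ge15$, let $r=\lfloor(1+\omega)/8\rfloor\ge2$ and $D=r^2$. Define

$$\mathcal K=\{0,1,4,\dots,r^2\}\cup\{2,3\},\qquad\psi_k=\prod_{k'\in\mathcal K\setminus\{k\}}\frac1{k'-k}\quad(k\in\mathcal K).$$

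Up to a common sign, these are the weights of the divided difference on $r+3$ nodes. Hence $\sum_k\psi_kP(k)=0$ for every polynomial $P$ of degree at most $r+1$. Consecutive elements of $\mathcal K$ have opposite parity, so $\psi_k=(-1)^k|\psi_k|$.

Draw $k$ with probability proportional to $|\psi_k|$, and then a uniform $k$-subset $S$ of $\{1,\dots,D\}$. Let $v$ have independent uniform signs on $S$ and zeros elsewhere. Then $\mathbb Evv^\top=(\mathbb Ek/D)I$. We have $|\psi_0|^{-1}=6(r!)^2$, and for $3\le i\le r$,

$$|\psi_{i^2}|^{-1}=\tfrac12(i^2-2)(i^2-3)(r-i)!\,(r+i)!\ge\tfrac14i^4(r!)^2.$$

Thus $\mathbb P(k=i^2)\le24/i^4$, and $\mathbb Ek\le4+24\sum_{i\ge3}i^{-2}\le16$.

Put $u_j=\cos(\pi z_j)-1$. Averaging over the signs gives $h_0(z)=\mathbb E\big[(-1)^k\prod_{j\in S}(1+u_j)\big]$. Expanding the product,

$$h_0(z)=\frac1{\sum_k|\psi_k|}\sum_{U\subseteq\operatorname{supp}z}\Big(\prod_{j\in U}u_j\Big)\binom D{|U|}^{-1}\sum_k\psi_k\binom k{|U|}.$$

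The last sum is zero when $|U|\le r+1$. So $h_0$ vanishes on all $(r+1)$-sparse vectors, and its partial derivatives vanish on all $r$-sparse vectors. A mask keeps more than $r$ coordinates with probability at most

$$\binom{r^2}{r+1}p^{r+1}\le(erp)^{r+1}\le(e/8)^{r+1}\le e^{-\omega/8}.\qquad∎$$

The remaining lemmas serve the upper bounds. For $\nu\ge0$, let $Z$ have the linear fractional law

$$\mathbb P(Z=0)=\frac\nu{1+\nu},\qquad\mathbb P(Z=k)=\frac{\nu^{k-1}}{(1+\nu)^{k+1}}\quad(k\ge1).$$

Summing a geometric series gives

$$\mathbb E\zeta^Z=1-\frac{1-\zeta}{1+\nu(1-\zeta)}\qquad\text{when }\nu|\zeta|<1+\nu. \tag{7}$$

Let $\mathcal D_{\nu,s}$ be the law of $Z+s\sqrt Z\,\xi$, where $\xi$ is an independent standard Gaussian. It has mean $1$ and variance $2\nu+s^2$. At $\nu=0$ it is $\mathcal N(1,s^2)$. For $\nu\ge\omega$ it has an atom of mass at least $q$ at zero, so it can be produced through the sparsifier.

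For $a\in\mathbb R^d$, write $X_\nu=\langle a,Y-\mathbf 1\rangle$, where $Y$ has independent $\mathcal D_{\nu,s}$ entries.

**Lemma 3.** Let $s^2\ge q$ and $a\ne0$.

(i) For every real $\theta$, the map $\nu\mapsto\mathbb Ee^{\mathrm i\theta X_\nu}$ extends to a rational function of modulus at most $1$ on the half-plane $\operatorname{Re}\nu\ge-q/4$.

(ii) If $\nu\ge0$ and $M\ge1+\nu+s^2$, then $\mathbb E\exp\big(|X_\nu|/(8M\|a\|)\big)\le3$.

*Proof.* (i) By independence it suffices to treat $\mathbb Ee^{\mathrm itY_1}$ for real $t\ne0$. Let $\zeta=re^{\mathrm it}$ with $r=e^{-s^2t^2/2}$. By (7),

$$\mathbb Ee^{\mathrm itY_1}=1-\frac1w,\qquad w=\nu+\frac1{1-\zeta}.$$

This has modulus at most $1$ when $\operatorname{Re}w\ge1/2$. Since $1-r^2=2r\sinh(s^2t^2/2)\ge rs^2t^2$,

$$|1-\zeta|^2=(1-r)^2+2r(1-\cos t)\le(1+s^{-2})(1-r^2).$$

Consequently,

$$\operatorname{Re}\frac1{1-\zeta}=\frac12+\frac{1-r^2}{2|1-\zeta|^2}\ge\frac12+\frac{s^2}{2(1+s^2)}\ge\frac12+\frac q4.$$

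(ii) Let $|t|\le1/(8M)$ and $u=e^{t+s^2t^2/2}-1$. Then $|u|\le2|t|$, $\nu|u|\le1/4$ and $u\le t+(2+s^2/2)t^2$. By (7),

$$\mathbb Ee^{tY_1}=1+u+\frac{\nu u^2}{1-\nu u}\le1+t+6Mt^2\le e^{t+6Mt^2}.$$

Take $t=\pm a_j/(8M\|a\|)$ and multiply over $j$. This gives $\mathbb Ee^{\pm X_\nu/(8M\|a\|)}\le e^{6/64}<3/2$. ∎

The bound in (i) does not depend on the dimension. We use it to extrapolate from $\nu\in[\omega,2\omega]$ to $\nu=0$.

**Lemma 4.** Let $m\ge1$ and $\nu_l=\omega(1+l/m)$ for $l=1,\dots,m$. There are reals $\lambda_l$ with $\sum_l|\lambda_l|\le e^{4m}$ such that

$$\Big|G(0)-\sum_l\lambda_lG(\nu_l)\Big|\le e^{-pm/5}$$

for every rational $G$ of modulus at most $1$ on $\operatorname{Re}\nu\ge-q/4$.

*Proof.* Put $\rho=q/4=p\omega/4$ and

$$B(\nu)=\prod_{l=1}^m\frac{\nu-\nu_l}{\nu+\nu_l+2\rho},\qquad\lambda_l=-\frac{2\rho B(0)}{\nu_l(\nu_l+2\rho)B'(\nu_l)}.$$

In the half-plane $\operatorname{Re}\nu>-\rho$, the residues of

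$$\frac{2\rho}{\nu(\nu+2\rho)}\cdot\frac{B(0)}{B(\nu)}\,G(\nu)$$

sum to $G(0)-\sum_l\lambda_lG(\nu_l)$. This function is $O(|\nu|^{-2})$ at infinity, and $|B|=1$ on the boundary line. By the residue theorem, the sum has modulus at most

$$\frac{|B(0)|}{2\pi}\int_{\mathbb R}\frac{2\rho\,dy}{\rho^2+y^2}=|B(0)|\le(1+p/4)^{-m}\le e^{-pm/5}.$$

For the weights, $\nu_l+\nu_j+2\rho\le5\omega$ gives

$$|\lambda_l|\le\frac{4\rho}\omega\prod_{j\ne l}\frac{\nu_l+\nu_j+2\rho}{|\nu_l-\nu_j|}\le\frac{(5m)^{m-1}}{(l-1)!\,(m-l)!}.$$

These bounds sum to $(10m)^{m-1}/(m-1)!\le(10e)^m\le e^{4m}$. ∎

Next we pass from complex exponentials to Lipschitz functions.

**Lemma 5.** Let $s^2\ge q$ and $M\ge1+2\omega+s^2$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then

$$\Big|\sum_l\lambda_l\mathbb E\varphi(X_{\nu_l})-\mathbb E\varphi(X_0)\Big|\le216\,mM\|a\|\,e^{-pm/5}.$$

*Proof.* We may assume $a\ne0$. Put $\sigma=8M\|a\|$ and $A=5m\sigma$. Let $\operatorname{tri}$ be the triangle wave of period $4A$ that is the identity on $[-A,A]$, and let $\tilde\varphi(u)=\varphi(\operatorname{tri}(u))$. This function is periodic, $1$-Lipschitz and bounded by $A$.

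By Parseval's identity, its Fourier coefficients satisfy $\sum_k(\pi k/(2A))^2|\hat\varphi_k|^2\le1$. Cauchy–Schwarz then gives $\sum_k|\hat\varphi_k|\le A+2A/\sqrt3\le3A$. Applying Lemmas 3(i) and 4 to each term, the extrapolation error for $\tilde\varphi$ is at most $3Ae^{-pm/5}$.

For the remainder,

$$|\varphi(u)-\tilde\varphi(u)|\le2(|u|-A)_+\le2\sigma e^{(|u|-A)/\sigma}.$$

By Lemma 3(ii), it contributes at most $(e^{4m}+1)\,6\sigma e^{-5m}\le12\sigma e^{-m}$. The total is at most $27m\sigma e^{-pm/5}$. ∎

A *mixture of order $k$* is a finite list of pairs $(\beta_j,s_j)$ with

$$\sum_j\beta_j=1,\qquad\sum_j|\beta_j|\le e^{6k},\qquad q\le s_j^2\le2k.$$

Given an integer $K\ge0$, let $H$ index the $\min\{K,d\}$ coordinates of $x$ that are largest in absolute value. Let $x'$ be $x$ with these coordinates set to zero. Define

$$\Phi(x)=\sum_j\beta_j\,\mathbb E\nabla F(x+s_j\,x'\circ\xi),\qquad\xi\sim\mathcal N(0,I).$$

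The next lemma gives the method, which follows $\mu x+\Phi(x)$ using only sparsified queries.

**Lemma 6.** Let $\varepsilon\in(0,1]$, and let $\mathcal X$ be a known closed convex set containing $0$ and $x_*$. Suppose that

$$\langle\Phi(x)-\nabla F(x_*),x-x_*\rangle\ge-\frac{\mu\varepsilon}{32}\Delta(x)^2\qquad\text{for all }x\in\mathcal X. \tag{8}$$

Then $\mathbb E\|\hat x-x_*\|^2\le\varepsilon\|x_*\|^2$ can be achieved with $N$ queries, where

$$\log N\le C\Big(K\log(1+\omega)+(1+\omega)\Big(k+\log\frac{(1+\omega)\kappa}\varepsilon\Big)\Big).$$

*Proof.* Put $M=1+2\omega+2k$, and use Lemma 4 with

$$m=\Big\lceil10(1+\omega)\Big(6k+\log\frac{70000(1+\omega)M\kappa}\varepsilon\Big)\Big\rceil.$$

Let $W=\sum_{l,j}|\lambda_l\beta_j|\le e^{4m+6k}$.

*The estimator.* At a point $x$, proceed as follows.

1. Draw $(l,j)$ with probability $|\lambda_l\beta_j|/W$.
2. Write $\mathcal D_{\nu_l,s_j}=q\delta_0+p\mathcal D'$, where $\mathcal D'$ is a probability law. Draw $Y'$ with independent $\mathcal D'$ entries.
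3. Submit $y=p\,(x-x'+x'\circ Y')$. With $z=\mathcal C(y)$, compute $\nabla F(z)=\nabla f(z)-\mu z$.
4. Return
$$g(x)=\mu x+W\operatorname{sign}(\lambda_l\beta_j)\,p^{-|H|}\,\mathbb 1\{\text{the mask keeps }H\}\,\nabla F(z).$$

The mask keeps $H$ with probability $p^{|H|}$. Given this event and $(l,j)$, we have $z=x+x'\circ(Y-\mathbf 1)$, where $Y$ has independent $\mathcal D_{\nu_l,s_j}$ entries.

*Bias.* Let $e_{ij}$ be the difference in Lemma 5 for $a=a_i\circ x'$, $s=s_j$ and $\varphi(u)=\ell_i'(\langle a_i,x\rangle+u)-\ell_i'(\langle a_i,x\rangle)$. Then

$$\mathbb Eg(x)-\mu x-\Phi(x)=\Big(\sum_l\lambda_l-1\Big)\nabla F(x)+\sum_j\frac{\beta_j}n\sum_ie_{ij}a_i.$$

Bound the first term by (3) and Lemma 4 with $G=1$. Bound the second by Lemma 5 and (2). Since $me^{-pm/10}\le10(1+\omega)$,

$$\|\mathbb Eg(x)-\mu x-\Phi(x)\|\le217\,mMe^{6k-pm/5}L\Delta(x)\le\frac{\mu\varepsilon}{32}\Delta(x).$$

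Together with (8) and $\nabla F(x_*)=-\mu x_*$, this yields

$$\langle\mathbb Eg(x),x-x_*\rangle\ge\mu\|x-x_*\|^2-\frac{\mu\varepsilon}{16}\Delta(x)^2.$$

*Second moment.* Under the same conditioning, $\mathbb E\|z-x\|^2\le2M\|x\|^2$. Smoothness and (3) give $\mathbb E\|\nabla F(z)\|^2\le6ML^2\Delta(x)^2$. Hence

$$\mathbb E\|g(x)\|^2\le\Gamma L^2\Delta(x)^2,\qquad\Gamma=14Mp^{-K}e^{8m+12k}.$$

*Convergence.* Start from $x_0=0$. Let $x_{t+1}$ be the projection of $x_t-\gamma g(x_t)$ onto $\mathcal X$, with $\gamma=\mu\varepsilon/(16\Gamma L^2)$. For $r_t=\|x_t-x_*\|^2$ we have $\Delta(x_t)^2\le2r_t+2\|x_*\|^2$, and so

$$\mathbb E[r_{t+1}\mid x_t]\le(1-2\gamma\mu)r_t+\tfrac3{16}\gamma\mu\varepsilon\Delta(x_t)^2\le(1-\gamma\mu)r_t+\tfrac38\gamma\mu\varepsilon\|x_*\|^2.$$

It follows that $\mathbb Er_N\le\big(e^{-\gamma\mu N}+\frac38\varepsilon\big)\|x_*\|^2$. Thus $N=\lceil16\Gamma\kappa^2\varepsilon^{-1}\log(2/\varepsilon)\rceil$ suffices. Taking logarithms proves the lemma. ∎

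The last lemma writes a narrow probability density as a signed combination of wide Gaussians.

**Lemma 7.** For every integer $k\ge1$ there is a mixture of order $k$ such that $\sum_j\beta_j\mathcal N(0,s_j^2)$ is a probability law with second moment at most $300q/k$.

*Proof.* Let $T_k$ be the Chebyshev polynomial and $P(y)=(1-T_k(y))/(1-y)$. For $y=\cos\phi\in[0,1]$ we have $P(y)=\sin^2(k\phi/2)/\sin^2(\phi/2)$. Therefore $0\le P\le\min\{k^2,2/(1-y)\}$, and $P\ge(2k/\pi)^2$ when $0\le\phi\le\pi/k$.

Define $J(u)=yP(y)^2$ with $y=e^{-u^2/2}$. If $|u|\le1/k$, then $1-y\le1/(2k^2)$, so $y\ge1/2$ and $\phi\le\pi/k$. Hence $\int J\ge16k^3/\pi^4\ge k^3/7$. In the other direction,

$$J(u)\le\min\{k^4,\sinh^{-2}(u^2/4)\}\le\min\{k^4,16/u^4\},$$

which gives $\int u^2J\le64k/3$. The probability density $J/\int J$ thus has second moment at most $150/k^2$.

Expand $J(u)=\sum_{j=1}^{2k-1}\alpha_je^{-ju^2/2}$. Then $J/\int J$ is the density of $\sum_j\beta_j\mathcal N(0,1/j)$, where $\beta_j=\alpha_j\sqrt{2\pi/j}\big/\int J$.

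Write $T_k=\sum_it_iy^i$. The Chebyshev recursion gives $\sum_i|t_i|\le3^k$. Since $P=\sum_it_i(1-y^i)/(1-y)$, the absolute values of its coefficients sum to at most $k3^k$. Hence $\sum_j|\alpha_j|\le k^29^k$, and $\sum_j|\beta_j|\le18\cdot9^k\le e^{6k}$.

Finally, rescale the variable by $\sqrt{2kq}$. The variances become $s_j^2=2kq/j\in[q,2k]$, and the second moment is at most $300q/k$. ∎

## 6 Proof of Theorem 1

Let $m=\lceil8\log(2N)/\omega\rceil$. Let $V\in\mathbb R^{mD}$ consist of $m$ independent copies of the vector from Lemma 2. Split $z\in\mathbb R^{mD}$ into corresponding blocks $z^1,\dots,z^m$. By symmetry and independence,

$$h(z):=\mathbb Ee^{\mathrm i\pi\langle V,z-\mathbf 1\rangle}=\prod_{j=1}^mh_0(z^j).$$

A mask that hides one factor also hides $h$. This fails with probability at most $e^{-m\omega/8}\le1/(2N)$.

Put $A=LD/700$ and choose $\eta>0$ with $A\eta^2=\mu/3$. For $(z,t)\in\mathbb R^{mD}\times\mathbb R$, let $U=\pi\langle V,z-\mathbf 1\rangle+\eta t$ and

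$$f_\pm(z,t)=A\,\mathbb E\Big[\frac{U^2}2\pm\sin U\Big]-\mu\langle\mathbf 1,z\rangle+\frac\mu2\big(\|z\|^2+t^2\big).$$

*The functions satisfy Assumption 1.* The expectation is a finite sum of losses with features $(\pi V,\eta)$. The second derivative of $u^2/2\pm\sin u$ lies in $[0,2]$. Since $\mathbb EV=0$, these losses contribute to the left side of (5) the matrix

$$2A\operatorname{diag}\big(\pi^2\mathbb EVV^\top,\eta^2\big)\preceq\operatorname{diag}\big(0.46L\,I,\tfrac23\mu\big)\prec(L-\mu)I,$$

where we used $\kappa\ge2$. The linear term is one more loss, whose constant $\gamma_i$ can be taken arbitrarily small. So (5) holds.

*Their difference is hidden.* We have $f_+-f_-=2A\,h(z)\sin\eta t$, which is hidden whenever $h$ is.

*Their minimizers are far apart.* At $z=\mathbf 1$,

$$\nabla_zf_\pm=0,\qquad\partial_tf_\pm=A\eta\,(4\eta t\pm\cos\eta t).$$

Let $\theta\in[0.24,0.25]$ solve $4\theta=\cos\theta$, and put $\tau=\theta/\eta$. The minimizers are $(\mathbf 1,\mp\tau)$, and

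$$\tau^2=3\theta^2A/\mu\ge\kappa D/4100.$$

Both have squared norm $mD+\tau^2$. By Lemma 1, every method has, on one of the two functions, relative error at least

$$\frac{\tau^2}{2(mD+\tau^2)}\ge\frac1{2(1+4100m/\kappa)}\ge\frac1{4102+65600\log(2N)/(\kappa\omega)}.$$

The last step uses $m\le1+8\log(2N)/\omega$ and $\kappa\ge2$. The right side is at least $10^{-5}\min\{1,\kappa\omega/\log(2N)\}$. ∎

## 7 Proof of Theorem 2 and Corollary 1

Take $K=0$, $\mathcal X=\mathbb R^d$ and the mixture of Lemma 7 with $k=\lceil2400q\kappa/\varepsilon\rceil$. Let $\zeta$ have the probability law from that lemma. Since $\langle a_i,x\circ\xi\rangle$ is Gaussian with variance $\|a_i\circ x\|^2$,

$$\Phi(x)=\frac1n\sum_ia_i\,\mathbb E\,\ell_i'\big(\langle a_i,x\rangle+\|a_i\circ x\|\,\zeta\big).$$

The law of $\zeta$ is nonnegative, so we may average (4) over it. With (2) and (3), we obtain

$$\langle\Phi(x)-\nabla F(x_*),x-x_*\rangle\ge-\frac{\mathbb E\zeta^2}{4n}\sum_i\|a_i\circ x\|^2\ge-\frac{75qL}k\Delta(x)^2\ge-\frac{\mu\varepsilon}{32}\Delta(x)^2.$$

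This is (8). Since $(1+\omega)k\le2400\kappa\omega/\varepsilon+1+\omega$, Lemma 6 proves Theorem 2.

For the corollary, let $C_1$ be the constant of Theorem 2 and set $\varepsilon=2C_1\kappa\omega/\log N$. If $\varepsilon>1$, return $0$, which has relative error $1$. Otherwise, put $u=\log N/(1+\omega)$ and $Q=(1+\omega)^2/\omega\ge4$. The method of Theorem 2 uses at most $N$ queries provided that $2C_1\log(Qu/(2C_1))\le u$. This holds once $u\ge C\log Q$. The matching lower bound is Theorem 1. ∎

## 8 Proof of Theorem 3

**Lower bound.** Let $d\ge4$ be the smallest even integer with $2p^{d/2}\le1/(2N)$. Then

$$d\le4+\frac{2\log(4N)}{\log(1+\omega)}. \tag{9}$$

Let $v$ be uniform on $\{\pm1\}^d$ and let $\chi=\prod_jv_j$. Put $w=1/(\lceil\bar\kappa\rceil+1)$, so that $\mu/3\le w\le\min\{1/2,\mu\}$. Define

$$f_\pm(x)=w\,\mathbb E\Big[(1\pm\chi)\,\ell\Big(\frac{\langle v,x\rangle}{\sqrt d}\Big)\Big]+(1-w)\,\ell\Big(\sqrt{\frac\mu d}\,\langle\mathbf 1,x\rangle\Big)+\frac\mu2\|x\|^2.$$

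These are instances of (1). The dataset consists of the $2^{d-1}$ vectors $v/\sqrt d$ of one parity and $\lceil\bar\kappa\rceil2^{d-1}$ copies of $\sqrt{\mu/d}\,\mathbf 1$. Within either parity class, $v$ has mean zero and covariance $I$. Hence $\frac1n\sum_ia_ia_i^\top\preceq2\mu I$ and $\nabla^2f_\pm\preceq3\mu I$.

The difference $f_+-f_-=2w\,\mathbb E[\chi\,\ell(\langle v,x\rangle/\sqrt d)]$ vanishes whenever some $x_j=0$, as flipping $v_j$ shows. It is therefore hidden by every mask that drops at least two coordinates. A mask that does not do so keeps an entire half of the coordinates, either the first or the second. This has probability at most $2p^{d/2}\le1/(2N)$.

By permutation symmetry, the minimizers have the form $r_\pm\mathbf 1/\sqrt d$. Let $\phi_\pm(r)=f_\pm(r\mathbf 1/\sqrt d)$ and $\bar v=\frac1d\sum_jv_j$. Then

$$\phi_\pm'(r)=w\,\mathbb E[(1\pm\chi)\,\bar v\tanh(r\bar v)]-(1-w)\sqrt\mu\,\big(1-\tanh(\sqrt\mu\,r)\big)+\mu r.$$

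For $r\ge0$, the first term lies in $[0,\mu r]$. With $t=\sqrt\mu\,r$, this gives

$$t-1+\tanh t\le\phi_\pm'(r)/\sqrt\mu\le2t-\tfrac12(1-t).$$

It follows that $1/5\le\sqrt\mu\,r_\pm\le1$.

We now compute the difference along this line. Since $\mathbb E[\chi e^{\mathrm i\theta r\bar v}]=(\mathrm i\sin(\theta r/d))^d$, formula (6) and the substitution $u=\theta r/d$ give, for $r>0$,

$$\phi_+(r)-\phi_-(r)=-2w(-1)^{d/2}h(r),\qquad h(r)=\int_0^\infty\frac{\sin^du}{u\sinh(\pi du/(2r))}\,du.$$

Differentiate in $r$ under the integral. The resulting integrand is nonnegative because $d$ is even. We use $\cosh y/\sinh^2y\ge2e^{-y}$ and $\int_0^{\pi/2}\sin^du\,du\ge1/(d+1)$ to get

$$h'(r_-)\ge\frac{\pi d}{r_-^2}\cdot\frac{e^{-\pi^2d/(4r_-)}}{d+1}\ge2\mu\,e^{-13d\sqrt\mu}.$$

Since $\phi_-'(r_-)=0$ and $\phi_+''\le3\mu$,

$$|r_+-r_-|\ge\frac{|\phi_+'(r_-)|}{3\mu}=\frac{2w\,h'(r_-)}{3\mu}\ge\frac49\mu\,e^{-13d\sqrt\mu}.$$

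Lemma 1 and $r_\pm^2\le1/\mu$ give a relative error of at least $\frac2{81}\mu^3e^{-26d\sqrt\mu}$. Substituting (9) and using $\mu=1/\bar\kappa\le1$ proves the lower bound.

**Upper bound.** Let $\mathcal X$ be the ball of radius $\sqrt{\bar\kappa}$ about the origin. It contains $x_*$: with $u_i=\langle a_i,x_*\rangle$, optimality gives $\mu\|x_*\|^2=\frac1n\sum_iu_i(1-\tanh u_i)\le1$.

Let $C_0=1+\int_0^\infty\theta\,2^\theta/\sinh(\pi\theta/2)\,d\theta$, which is finite. Given $\varepsilon\in(0,1]$, set

$$\Lambda=\log_2\frac{32C_0\bar\kappa}\varepsilon,\qquad K=\lceil2\Lambda\sqrt{\bar\kappa}\rceil,\qquad k=\lceil qK+\Lambda\rceil.$$

Define a mixture by

$$\Psi(y)=\mathbb P\big(\mathrm{Bin}(2k,y)\ge k\big)=\sum_{j=k}^{2k}\beta_jy^j,\qquad s_j^2=\frac{jq}k.$$

It has order $k$, because $\Psi(1)=1$ and $\sum_j|\beta_j|\le\sum_i\binom{2k}i2^{2k-i}=9^k$. A union bound over sets of $k$ failures gives

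$$0\le1-\Psi(y)\le\min\{1,(4(1-y))^k\}\qquad(0\le y\le1).$$

Fix $x\in\mathcal X$ and an index $i$. Put $u=\langle a_i,x\rangle$ and $\sigma=\|a_i\circ x'\|$. Since the $K$ largest coordinates were removed,

$$\sigma^2\le\|x'\|_\infty^2\le\bar\kappa/K.$$

For a standard Gaussian scalar $\xi$ and $y_\theta=e^{-q\theta^2\sigma^2/(2k)}$,

$$\sum_j\beta_j\,\mathbb E\sin\big(\theta(u+s_j\sigma\xi)\big)=\Psi(y_\theta)\sin\theta u.$$

Our parameters give $4(1-y_\theta)\le2\bar\kappa\theta^2/K^2\le\theta^2/(2\Lambda^2)$. Thus $1-\Psi(y_\theta)\le2^{-\Lambda}$ for $0\le\theta\le\Lambda$, and so $1-\Psi(y_\theta)\le2^{\theta-\Lambda}$ for all $\theta\ge0$. By (6), $\ell'=\tanh-1$ and $|\sin\theta u|\le\theta|u|$,

$$\Big|\sum_j\beta_j\,\mathbb E\,\ell'(u+s_j\sigma\xi)-\ell'(u)\Big|\le C_02^{-\Lambda}|u|\le\frac{\mu\varepsilon}{32}\|x\|.$$

Averaging over $i$ yields $\|\Phi(x)-\nabla F(x)\|\le\mu\varepsilon\Delta(x)/32$. As $\nabla F$ is monotone, (8) follows. Lemma 6 now gives relative error $\varepsilon$ with

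$$\log N\le C\big(1+\omega\sqrt{\bar\kappa}\big)\log\frac{2(1+\omega)\bar\kappa}\varepsilon.$$

Solving for $\varepsilon$ proves the upper bound. When the resulting value exceeds $1$, it suffices to return $0$. ∎
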